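\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\gm}[1]{\mathscr{#1}}
\newcommand{\one}{\mathbf{1}}

\title{Disclosure of Past Prescriptions Restores the Value in Zero-sum Stochastic Games with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
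Infinite-horizon stochastic games with asymmetric information are studied under three assumptions: the state, action and observation sets at each time are finite, the players have perfect recall, and the costs are bounded Borel functions of the play. A zero-sum game of this kind need not have a value. Kartik and Nayyar introduced an expanded game that discloses the players' past prescriptions, but not their private information or realized actions. It is shown that, under the three assumptions, this expanded game always has a value. The value is the same for every fixed schedule that eventually discloses each prescription. It equals the amount that either player can guarantee by responding continuously to the opponent's entire strategy. A player who eventually learns the opponent's information can guarantee it in the original game. In repeated games with independent private types, public actions and tail costs, it solves the Mertens--Zamir equations. A minimax theorem in continuous responses follows for all bounded Borel costs on compact metric action spaces. Finally, with any finite number of players, the expanded game has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.
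\end{abstract}

\section{Introduction}

Many adversarial problems in control and security have no natural terminal time. A defender may care whether a system is compromised infinitely often, or for what fraction of time it is available in the long run. Such objectives are bounded Borel functions of an infinite trajectory. If the action sets are finite and both players observe the past, the resulting zero-sum game has a value \cite{martin,ms}. If their information is asymmetric, the value can fail to exist even with two actions per stage and perfect recall.

Kartik and Nayyar \cite{kn} proposed a way to analyze zero-sum games that may have no value. Each player is replaced by a virtual player who sees the common information and selects a \emph{prescription}, that is, a map from private information to mixed actions. In their \emph{expanded game} $\gm{G}_e$, the virtual players also see all past prescriptions. For a finite-horizon game $\gm{G}$, they proved that the lower and upper values satisfy
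\begin{equation}\label{eq:chain}
S^l(\gm{G})\le S^l(\gm{G}_e)\le S^u(\gm{G}_e)\le S^u(\gm{G}),
\end{equation}
and they characterized the two inner terms by two dynamic programs. This raises two questions when $\gm{G}$ has no value. Are the inner terms equal? If so, does their common value have a meaning in $\gm{G}$, or does it depend on how and when the prescriptions are disclosed?

Without perfect recall the inner terms can differ (Example~\ref{ex:recall}). With perfect recall and a finite horizon, all four terms agree. We answer both questions in the remaining case, where recall is perfect and the horizon is infinite. For finite stage sets, every observation structure and every bounded Borel cost, we prove that
\begin{equation}\label{eq:main}
S^l(\gm{G}_e)=S^u(\gm{G}_e)
=\inf_{\Psi}\sup_{g^2}J(\Psi(g^2),g^2)
=\sup_{\Phi}\inf_{g^1}J(g^1,\Phi(g^1)).
\end{equation}
Here $J$ is the expected cost in $\gm{G}$, and $\Psi$ and $\Phi$ range over continuous maps between the players' spaces of behavioral strategies. The last two expressions mention neither disclosure nor common information. The identity continues to hold if prescriptions are disclosed with finite delays that grow arbitrarily fast. Each of these games therefore has one distinguished number between its lower and upper values, and that number is the value whenever the value exists.

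\subsection{Related Work}
\begin{enumerate}
\item \emph{The common information approach:} Prescriptions and virtual players come from \cite{nmt,nglb}. The expanded game and \eqref{eq:chain} are from \cite{kn}, with an extension to competing teams in \cite{knm}. The dynamic programs in these two papers start from a terminal time, and they are not shown to agree when the original game has no value.

\item \emph{Games with Borel costs:} Martin's theorem \cite{martin,ms} has been extended to games with symmetric information \cite{grsvz} and to games in which both players eventually learn the past \cite{shmaya,al}. These results restrict the observation structure, as any general existence result for $\gm{G}$ must. We impose no such restriction and study $\gm{G}_e$.

\item \emph{Repeated games with incomplete information:} Mertens and Zamir \cite{mz71,mz77} characterized the limit of the finite-horizon values by a pair of functional equations. The same equations describe the splitting game, in which players control the beliefs directly \cite{laraki,ob}. For tail costs and private information on one side, Castellon Koltun, Lehrer and Solan \cite{ckls} computed what the informed player can guarantee and showed that the value need not exist. Our proof of Theorem~\ref{thm:mz} combines their use of blocks with the splitting strategy of \cite{ob}.

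\item \emph{Discontinuous games:} Games on compact action spaces with discontinuous costs need not have a value \cite{sw}. Continuous responses appear as \emph{continuous decision rules} in the minimax theory of \cite{aubin}, where the cost satisfies semicontinuity assumptions. Corollary~\ref{cor:compact} needs only boundedness and Borel measurability.

\item \emph{Games with many players:} Mertens and Neyman obtained $\varepsilon$-equilibria in perfect information games with Borel payoffs, by combining threats with strategies that are nearly optimal in every subgame (see \cite{mertens}). Correlated versions for observed states and actions are in \cite{my,fs}, and the recent preprint \cite{blackwellN} treats Nash equilibria in that setting. We use the Mertens--Neyman scheme under private observations, simultaneous moves and delayed disclosure.
\end{enumerate}

Apart from \cite{kn}, the closest work is that of Shmaya \cite{shmaya}. He lets players announce discretized contingent mixed actions, delegates the randomization to nature, and applies Martin's theorem. We borrow this device. His Example~5.1 also exhibits one game without eventual monitoring in which announcements create a value. Applied directly to $\gm{G}_e$, his discretization gives a value when the virtual players may randomize over prescriptions. The virtual players in \eqref{eq:chain} cannot do so, and Example~\ref{ex:recall} shows that the difference matters. To remove this randomization and obtain \eqref{eq:main} for every delay, we add a smoothing argument and a fixed point argument.

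\subsection{Contributions}
The results on stochastic games assume finite stage sets, perfect recall and bounded Borel costs.
\begin{enumerate}
\item The zero-sum expanded game has a value $S^*$, given by \eqref{eq:main} for every disclosure schedule (Theorem~\ref{thm:value}). With one-step disclosure, its value function satisfies both dynamic programming equations of \cite{kn} (Theorem~\ref{thm:dp}).
\item The two continuous response values agree for every bounded Borel cost on a product of compact metric spaces (Corollary~\ref{cor:compact}).
\item If a player eventually learns the opponent's information, then the best that this player can guarantee in the original game is exactly $S^*$ (Theorem~\ref{thm:informed}).
\item In repeated games with independent types, public actions, at least two actions per player and tail costs, $S^*$ is the Mertens--Zamir solution (Theorem~\ref{thm:mz}).
\item For any finite number of players and any disclosure schedule, the expanded game has $\varepsilon$-Nash equilibria (Theorem~\ref{thm:nash}).
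\end{enumerate}

\subsection{Notation}
Subscripts indicate time and superscripts indicate players, with $-i$ standing for all players other than $i$. We write $X_{1:t}$ for $(X_1,\dots,X_t)$; this list is empty if $t=0$. For a compact metric space $A$, the set of Borel probability measures on $A$ is $\Delta A$, with the weak topology. Products carry the product topology. A player can \emph{guarantee} a number if he can secure it up to $\varepsilon$ for every $\varepsilon>0$.

\subsection{Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:resp} introduces continuous responses. Section~\ref{sec:exp} contains the main theorem. Sections~\ref{sec:one} and~\ref{sec:two} identify the value for two classes of games. Section~\ref{sec:many} treats many players, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

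There are $N$ players, with $N=2$ until Section~\ref{sec:many}. At each time $t=1,2,\dots$, nature draws a state $X_t$, a common observation $Z_t$ and private observations $Y^1_t,\dots,Y^N_t$. Their joint distribution is a given function of all earlier variables. The players then simultaneously choose actions $U^i_t\in\U^i_t$. The \emph{history} at time $t$ is
\[
H_t=(X_{1:t},Z_{1:t},Y^{1:N}_{1:t},U^{1:N}_{1:t-1}).
\]
The space $\Omega$ of \emph{plays} is the product, over all times, of the ranges of these variables.

\subsection{Information Structure}
The following assumption is in force throughout, except in Example~\ref{ex:recall}.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item Each of $X_t,Z_t,Y^i_t,U^i_t$ takes values in a nonempty finite set, which may depend on $t$.
\item Players have perfect recall. The information of player $i$ at time $t$ is $I^i_t=(C_t,P^i_t)$, where
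\[
C_t=Z_{1:t},\qquad P^i_t=(Y^i_{1:t},U^i_{1:t-1}).
\]
\item Costs are bounded Borel functions on $\Omega$, normalized to take values in $[0,1]$.
\end{enumerate}
\end{assumption}

The product sets in which $C_t$, $P^i_t$ and $I^i_t$ take values are $\C_t$, $\mathcal{P}^i_t$ and $\I^i_t$. Observations may contain earlier states, actions and observations. The model therefore covers delayed sharing, hidden actions and games with no common information. We do not require $Z_t$ to contain everything that is commonly observed.

\subsection{Strategies and Values}
A \emph{control law} of player $i$ at time $t$ is a map $g^i_t:\I^i_t\to\Delta\U^i_t$, and a \emph{strategy} is a sequence $g^i=(g^i_1,g^i_2,\dots)$. A strategy is \emph{fully mixed} if all of its action probabilities are positive. The set $\G^i$ of strategies is a countable product of simplices, hence a compact convex subset of $\mathbb{R}^{\mathbb{N}}$. A profile $g$ induces a probability measure $\Py^g$ on $\Omega$.

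In the zero-sum game $\gm{G}$ with cost $f:\Omega\to[0,1]$, player 1 minimizes and player 2 maximizes $J(g^1,g^2)=\E^{g^1,g^2}[f]$. The upper and lower values are
\[
S^u(\gm{G})=\inf_{g^1}\sup_{g^2}J(g^1,g^2),\qquad
S^l(\gm{G})=\sup_{g^2}\inf_{g^1}J(g^1,g^2).
\]

\begin{example}\label{ex:wald}
This is the classical game of naming the larger integer. There are no observations, and each player can wait or stop. A player's score is the first time at which he stops, or $0$ if he never stops. The cost is $1$, $1/2$ or $0$ according as the score of player 2 is larger than, equal to or smaller than that of player 1. Against a fixed strategy, stopping late enough wins with probability close to one. Hence $S^l(\gm{G})=0$ and $S^u(\gm{G})=1$.
\end{example}

\section{Continuous Responses}\label{sec:resp}

Suppose that a player may consult the opponent's entire strategy, provided that his own strategy depends on it continuously.

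\begin{definition}
The \emph{upper and lower response values} of $\gm{G}$ are
\[
R^u=\inf_{\Psi}\sup_{g^2}J(\Psi(g^2),g^2),\qquad
R^l=\sup_{\Phi}\inf_{g^1}J(g^1,\Phi(g^1)),
\]
where $\Psi:\G^2\to\G^1$ and $\Phi:\G^1\to\G^2$ range over all continuous maps.
\end{definition}

No causality is imposed: the first control law of $\Phi(g^1)$ may depend on all control laws of $g^1$. Even so, the guarantees of the two players are compatible.

\begin{lemma}\label{lem:fixed}
$S^l(\gm{G})\le R^l\le R^u\le S^u(\gm{G})$.
\end{lemma}
\begin{proof}
Constant maps give the outer inequalities. Let $\Psi$ and $\Phi$ be continuous. By the Schauder--Tychonoff theorem, $\Psi\circ\Phi$ has a fixed point $g^1$. Put $g^2=\Phi(g^1)$, so that $g^1=\Psi(g^2)$. Then $J(g^1,g^2)$ is at least the amount secured by $\Phi$ and at most the amount secured by $\Psi$.
\end{proof}

\section{Expanded Virtual Game $\gm{G}^d_e$ with Delayed Prescription History}\label{sec:exp}

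A \emph{prescription} of player $i$ at time $t$ is a map from $\mathcal{P}^i_t$ to $\Delta\U^i_t$. The set of prescriptions is $\B^i_t$. A strategy $g^i$ amounts to a prescription $g^i_t(c_t,\cdot)$ for each $t$ and each $c_t\in\C_t$.

\begin{definition}
A \emph{disclosure schedule} is a nondecreasing map $d:\{1,2,\dots\}\to\{0,1,\dots\}$ such that $d(t)<t$ for all $t$ and $d(t)\to\infty$.
\end{definition}

In the game $\gm{G}^d_e$, virtual player $i$ selects the prescription
\[
\Gamma^i_t=\chi^i_t\bigl(C_t,\Gamma^{1:N}_{1:d(t)}\bigr),
\]
and $U^i_t$ is drawn from $\Gamma^i_t(P^i_t)$. The maps $\chi^i_t$ are deterministic, so a virtual player can recompute all of his own earlier prescriptions. Only the prescriptions used along the realized common history are disclosed. The schedule $d(t)=t-1$ gives the expanded game $\gm{G}_e$ of \cite{kn}.

By recursion on $t$, a profile $\chi$ determines one prescription for each player at each $c_t$. It thus determines a profile $\varrho(\chi)$ of the original game, and the expected cost of $\chi$ is $J(\varrho(\chi))$. No measurability condition on $\chi$ is needed. The upper and lower values of $\gm{G}^d_e$ are defined with this cost.

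\subsection{Upper and Lower Values of Game $\gm{G}^d_e$}

The main step is to show that delayed disclosure is as useful to a player as a continuous response.

\begin{lemma}\label{lem:key}
For every disclosure schedule $d$, we have $S^u(\gm{G}^d_e)\le R^l$ and $S^l(\gm{G}^d_e)\ge R^u$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The proof uses a turn-based game in which player 1 announces discretized control laws well in advance. A good strategy for player 1 in that game can be implemented in $\gm{G}^d_e$. A good strategy for player 2 looks into the future and cannot be implemented. However, random rounding and perfect recall turn it into a continuous response.

\begin{theorem}\label{thm:value}
Under Assumption~\ref{as:main}, for every disclosure schedule $d$,
\[
S^l(\gm{G})\le S^l(\gm{G}^d_e)=R^l=R^u=S^u(\gm{G}^d_e)\le S^u(\gm{G}).
\]
In particular, $\gm{G}^d_e$ has a value $S^*$. This value depends neither on $d$ nor on which commonly observed variables are designated as common information.
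\end{theorem}
\begin{proof}
Lemmas~\ref{lem:fixed} and~\ref{lem:key} give
\[
R^u\le S^l(\gm{G}^d_e)\le S^u(\gm{G}^d_e)\le R^l\le R^u,
\]
as well as the outer inequalities. The definition of $R^u$ involves only $\G^1$, $\G^2$ and $J$.
\end{proof}

In Example~\ref{ex:wald}, symmetry gives $S^*=1/2$, so both outer inequalities can be strict. The next example shows that perfect recall cannot be dropped.

\begin{example}\label{ex:recall}
Consider two stages, binary actions and no observations. Each player forgets his first action, as the model of \cite{kn} permits. The cost, before normalization, is
\[
\one\{U^1_1=U^2_1\}+\one\{U^1_1\ne U^1_2\}-\one\{U^2_1\ne U^2_2\}.
\]
If the first prescriptions put probabilities $p$ and $q$ on action $1$, the value after the first stage is
\[
pq+(1-p)(1-q)+\min(p,1-p)-\min(q,1-q).
\]
Its maximum over $q$ is $1$ for every $p$, and its minimum over $p$ is $0$ for every $q$. Hence $S^u(\gm{G}_e)=1$ and $S^l(\gm{G}_e)=0$.
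\end{example}

Theorem~\ref{thm:value} says that delay does not hurt a player. Finite advance notice does not help him either, even if he uses it discontinuously.

\begin{corollary}\label{cor:foresight}
Let $\phi:\G^1\to\G^2$ be a map such that, for each $t$, the control law $\phi(g^1)_t$ depends only on $g^1_{1:n(t)}$ for some finite $n(t)$. Then $\inf_{g^1}J(g^1,\phi(g^1))\le S^*$. The symmetric statement holds for player 1.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The theorem also has a consequence for static games. For measures $\mu$ and $\nu$, write $f(\mu,\nu)=\int f\,d(\mu\otimes\nu)$.

\begin{corollary}\label{cor:compact}
Let $A$ and $B$ be nonempty compact metric spaces, and let $f:A\times B\to\mathbb{R}$ be bounded and Borel. Then
\[
\inf_{\Psi}\sup_{\nu\in\Delta B}f(\Psi(\nu),\nu)=\sup_{\Phi}\inf_{\mu\in\Delta A}f(\mu,\Phi(\mu)),
\]
where $\Psi:\Delta B\to\Delta A$ and $\Phi:\Delta A\to\Delta B$ range over all continuous maps.
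\end{corollary}
\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

\subsection{The Dynamic Programming Equation}
Take $d(t)=t-1$. Since the cost may depend on the whole play, the common information belief is now a distribution $\pi$ of the history $H_t$, concentrated on one value of $C_t$. The game that starts at time $t$ with $H_t\sim\pi$ satisfies Assumption~\ref{as:main}: its initial state is $H_t$, and its initial private observations are the $P^i_t$. By Theorem~\ref{thm:value}, its expanded game has a value $V_t(\pi)$. Extend $V_t$ by setting $V_t(a\pi)=aV_t(\pi)$ for $a\ge0$.

Let $Q_t(\pi,\gamma^1,\gamma^2,z)$ be the law of $H_{t+1}$ under $\pi$ and the prescriptions $\gamma^1,\gamma^2$, restricted to the event $\{Z_{t+1}=z\}$. The expected value at the updated belief is
\[
w_t(\pi,\gamma^1,\gamma^2)=\sum_z V_{t+1}\bigl(Q_t(\pi,\gamma^1,\gamma^2,z)\bigr).
\]

\begin{theorem}\label{thm:dp}
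Under Assumption~\ref{as:main}, for every $t$ and every such belief $\pi$,
\[
V_t(\pi)=\min_{\gamma^1}\max_{\gamma^2}w_t(\pi,\gamma^1,\gamma^2)=\max_{\gamma^2}\min_{\gamma^1}w_t(\pi,\gamma^1,\gamma^2).
\]
\end{theorem}
\begin{proof}
For fixed virtual strategies, the expected cost is linear in the initial measure, with coefficients in $[0,1]$. So $V_{t+1}$ is Lipschitz on the measures carried by each value of $C_{t+1}$. Hence $w_t$ is continuous and the extrema are attained.

Fix a strategy of virtual player 1, with first prescription $\gamma^1$. Virtual player 2 can choose any $\gamma^2$ and, after each $z$, continue $\varepsilon$-optimally for the updated belief. Therefore $V_t(\pi)\ge\min_{\gamma^1}\max_{\gamma^2}w_t$. Symmetrically, $V_t(\pi)\le\max_{\gamma^2}\min_{\gamma^1}w_t$. The max-min never exceeds the min-max, so equality holds throughout.
\end{proof}

There is no terminal time, so this equation alone does not determine $V_t$; constant functions of the belief also solve it. The relevant solution is specified by \eqref{eq:main}.

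\section{Games in Which One Player Is Eventually More Informed}\label{sec:one}

In \cite{kn}, a player with complete information can carry his strategy from the finite-horizon expanded game back to the original game. We obtain an infinite-horizon counterpart under a weaker condition. Let $I^i_\infty$ be the sequence of all observations and actions of player $i$.

\begin{definition}
Player 1 is \emph{eventually more informed} if there is a Borel map $\delta$ such that $I^2_\infty=\delta(I^1_\infty)$ almost surely under every strategy profile.
\end{definition}

Player 1 need never learn the state. He may learn the information of player 2 with unbounded delay, or only in the limit of infinitely many noisy observations.

\begin{theorem}\label{thm:informed}
Under Assumption~\ref{as:main}, if player 1 is eventually more informed, then
\[
S^u(\gm{G})=S^*=\sup_{\Phi\ \mathrm{continuous}}\ \inf_{g^1}J(g^1,\Phi(g^1)).
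\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:informed}.
\end{proof}

Disclosure is thus worth nothing to such a player. To his opponent it is worth the entire gap $S^u(\gm{G})-S^l(\gm{G})$, which can be positive \cite{shmaya,ckls}.

\begin{remark}
Applying Theorem~\ref{thm:informed} to both players gives another proof of the determinacy theorem in \cite{shmaya}. The one-sided statement resembles the conjecture of Mertens \cite{mertens} that a more informed player can guarantee the limit of the finite-horizon values. That conjecture is false \cite{ziliotto}. Theorem~\ref{thm:informed} identifies a quantity that such a player can guarantee for every bounded Borel cost.
\end{remark}

\section{Repeated Games with Incomplete Information on Both Sides}\label{sec:two}

Types $K\sim p$ and $L\sim q$ are drawn independently from finite sets $\mathcal{K}$ and $\mathcal{L}$. Player 1 observes $K$ and player 2 observes $L$. The action sets do not depend on time, and all actions are public, that is, $Z_{t+1}=(U^1_t,U^2_t)$. The cost $f(k,l,u)$ is a \emph{tail cost} if it is unchanged when finitely many terms of the action sequence $u$ are altered.

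Put $f_{p,q}(u)=\sum_{k,l}p(k)q(l)f(k,l,u)$. Let $v^0(p,q)$ be the value of the game with public actions, no types and cost $f_{p,q}$. It exists by \cite{martin} and is Lipschitz in $(p,q)$. For every continuous function $v^0$ on $\Delta\mathcal{K}\times\Delta\mathcal{L}$, the system
\begin{equation}\label{eq:mz}
v=\operatorname{Vex}_p\max(v^0,v),\qquad v=\operatorname{Cav}_q\min(v^0,v)
\end{equation}
has a unique continuous solution $v$ \cite{mz77}. Here $\operatorname{Vex}_p$ is the largest minorant that is convex in $p$, and $\operatorname{Cav}_q$ is the smallest majorant that is concave in $q$.

\begin{theorem}\label{thm:mz}
In this model, suppose that each player has at least two actions and that $f$ is a bounded Borel tail cost. Then $S^*=v(p,q)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mz}.
\end{proof}

\begin{remark}
Let $f$ be the average of a stage cost under the lexicographically smallest limit point of the empirical distributions of action pairs. Then $v^0$ is the value of the one-shot game with the averaged cost matrix. By \cite{mz71}, $S^*$ is in this case the limit of the values of the finite-horizon average-cost games.
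\end{remark}

\section{Games with Many Players}\label{sec:many}

Now let $N$ be any finite number, and let player $i$ minimize $J^i(g)=\E^g[f^i]$. An \emph{$\varepsilon$-Nash equilibrium} is a profile at which no player can reduce his expected cost by more than $\varepsilon$ through a unilateral deviation. By Example~\ref{ex:wald}, the original game may have none for small $\varepsilon$.

\begin{theorem}\label{thm:nash}
Under Assumption~\ref{as:main}, for every finite $N$, every disclosure schedule $d$ and every $\varepsilon>0$, the expanded game $\gm{G}^d_e$ has an $\varepsilon$-Nash equilibrium in deterministic virtual strategies.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nash}.
\end{proof}

For each player we construct one continuous response that, at every common history, does nearly as well as he could do by deviating there and being punished. A fixed point of these responses is the equilibrium path. The usual construction of such a response restarts whenever a better guarantee becomes available, which is a discontinuous operation. We restart with a probability that varies continuously, and show that these probabilities have a finite expected sum.

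The equilibrium is sustained by threats. We do not claim that it is subgame perfect, or that it induces an equilibrium of the original game.

\section{Conclusion}\label{sec:conc}

For finite stage sets, perfect recall and bounded Borel costs, the expanded game of \cite{kn} always has a value. This value can be defined from the original game alone, through continuous responses, and it does not depend on the timing of disclosure. It agrees with the guarantee of an eventually more informed player, and with the Mertens--Zamir solution in the repeated games of Section~\ref{sec:two}. Disclosure also ensures that approximate equilibria exist with many players. The proofs rest on Borel determinacy and do not provide an algorithm.

\appendix

\section{Rounding and Mixing of Strategies}\label{app:round}

Fix $\eta\in(0,1/2]$ and put $\eta_t=\eta2^{-t}/N$. For a fully mixed prescription $b\in\B^i_t$, let
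\[
O_b=\{\gamma\in\B^i_t:(1-\eta_t)\gamma<b\text{ in every coordinate}\}.
\]
These sets are open. They cover $\B^i_t$, because we can take $b$ to be $\gamma$ mixed with a small multiple of the uniform prescription. Choose a finite subcover, indexed by a set $\hat\B^i_t$ that we call the \emph{$\eta$-grid}. Choose also a continuous partition of unity $(\rho_b)_{b\in\hat\B^i_t}$ subordinate to it.

A \emph{rounding} of $\gamma$ is any grid prescription $b$ with $\gamma\in O_b$. We fix one rounding $[\gamma]$ of each $\gamma$. The \emph{random rounding} of $\gamma$ equals $b$ with probability $\rho_b(\gamma)$. Control laws and strategies are rounded prescription by prescription, independently in the random case. A \emph{grid control law} or \emph{grid strategy} is one whose prescriptions all lie in the grids. There are finitely many grid control laws at each time.

\begin{lemma}\label{lem:round}
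Let $\hat g$ be obtained from a profile $g$ by replacing any collection of its prescriptions by roundings. For every Borel function $\varphi:\Omega\to[0,1]$,
\[
(1-\eta)\E^g[\varphi]\le\E^{\hat g}[\varphi]
\qquad\text{and}\qquad
\bigl|\E^g[\varphi]-\E^{\hat g}[\varphi]\bigr|\le\eta.
\]
\end{lemma}
\begin{proof}
The probability of a finite history is a product with one factor for each player at each time, in addition to nature's factors. Since $\prod_t(1-\eta_t)^N\ge1-\eta$, we have $\Py^{\hat g}\ge(1-\eta)\Py^g$ on cylinders. By the monotone class theorem, this holds on all Borel sets. So $\Py^{\hat g}=(1-\eta)\Py^g+\eta\Py'$ for some probability measure $\Py'$.
\end{proof}

We also need the explicit form of Kuhn's theorem. By perfect recall, $\iota_t\in\I^i_t$ determines the earlier information $\iota_s$ and actions $u_s$ of player $i$. Define
\[
r^{g^i}(\iota_t,u_t)=\prod_{s\le t}g^i_s(\iota_s;u_s),
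\]
with the empty product equal to $1$. Let $G$ be a random fully mixed strategy of player $i$. Its \emph{behavioral version} is the fully mixed strategy
\begin{equation}\label{eq:kuhn}
\bar g_t(\iota_t;u_t)=\frac{\E\,r^G(\iota_t,u_t)}{\E\,r^G(\iota_{t-1},u_{t-1})}.
\end{equation}

\begin{lemma}\label{lem:kuhn}
For every $g^{-i}$, we have $\Py^{\bar g,g^{-i}}=\E\,\Py^{G,g^{-i}}$.
\end{lemma}
\begin{proof}
The product in $r^{\bar g}$ telescopes to $\E\,r^G$. The probability of a finite history is $r^{g^i}$ times a factor that does not involve $g^i$. The identity therefore holds on cylinders, and hence on Borel sets.
\end{proof}

\section{The Announcement Game}\label{app:aux}

We use the following known results.

\begin{proposition}\label{prop:martin}
Consider a two-player zero-sum stochastic game with countably many states, finite action sets, observed states and actions, and a bounded Borel cost. Let $\varepsilon>0$.
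\begin{enumerate}
\item The game has a value \cite{martin,ms}.
\item Each player has a strategy that is $\varepsilon$-optimal after every finite history (\cite{my}; \cite[Theorem~4.2]{fs}).
\item If at each state only one player has a choice, these strategies can be taken to be pure.
\end{enumerate}
\end{proposition}

For the last item, the strategy in the proof of \cite[Theorem~4.2]{fs} plays an optimal action of a one-shot game at each history. That action can be pure when only one player has a choice. In such turn-based games the move sets may also vary with time, since a move can be split into binary moves.

The next lemma is a turn-based version of the result on symmetric information in \cite{grsvz}.

\begin{lemma}\label{lem:sym}
Suppose that two sides and nature move one at a time, in a fixed order, from finite sets. Nature's probabilities may depend on all earlier moves. Certain designated moves of nature are hidden from both sides, and all other moves are public. One side pays the other a bounded Borel function $\varphi$ of the sequence of all moves. Then the game has a value. For every $\varepsilon>0$, each side has a pure strategy that is $\varepsilon$-optimal against all behavioral strategies.
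\end{lemma}
\begin{proof}
The \emph{public part} of a sequence of moves is obtained by replacing its hidden moves with blanks. For a finite sequence $h$, let $m(h)$ be the product of nature's probabilities along $h$. Let $m(o)$ be the sum of $m(h)$ over the sequences $h$ with public part $o$.

Under any strategies, the probability of $h$ is $m(h)$ times a factor that depends only on its public part $o$. So the conditional probability of $h$ given $o$ is $m(h)/m(o)$, whatever the strategies. The conditional law of nature's next public move is likewise independent of the strategies.

Call an infinite public sequence $o$ \emph{regular} if $m(o_{1:n})>0$ for all $n$ and the limit
\[
\mu_o(E)=\lim_{n\to\infty}\Py(E\mid o_{1:n})
\]
exists for every cylinder $E$. Here the conditional probabilities are computed from $m$. The regular sequences form a Borel set. For each of them, $\mu_o$ extends to a probability measure by Kolmogorov's theorem. By martingale convergence, under every pair of strategies the public sequence is almost surely regular, and $\mu_o$ is the conditional law of all moves given that sequence.

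Put $\bar\varphi(o)=\int\varphi\,d\mu_o$ for regular $o$, and $\bar\varphi(o)=0$ otherwise. This function is bounded and Borel, and $\E\bar\varphi=\E\varphi$ under all strategies. The game is thus equivalent to a turn-based stochastic game with cost $\bar\varphi$ whose states are the finite public sequences. Transitions from states with $m(o)=0$ can be chosen arbitrarily. Now apply Proposition~\ref{prop:martin}.
\end{proof}

Given a schedule $d$, put $D(0)=0$ and $D(s)=\max\{t:d(t)<s\}$ for $s\ge1$. Thus $D(s)$ is the last time at which the prescriptions of time $s$ are still undisclosed. We have $s\le D(s)<\infty$, and
\begin{equation}\label{eq:D}
D(s-1)<t\le D(s)\iff d(t)=s-1.
\end{equation}

\begin{definition}\label{def:aux}
Fix a schedule $d$, the $\eta$-grids and a player $i$, called the \emph{follower}. The other players act as one side, called the \emph{leader}. Round $s=1,2,\dots$ of the \emph{announcement game} has four steps.
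\begin{enumerate}
\item The leader announces a profile $a_t$ of grid control laws, one for each player other than $i$, for every $t$ with $D(s-1)<t\le D(s)$.
\item Nature draws $(X_s,Z_s,Y^{1:N}_s)$ and makes only $Z_s$ public.
\item The follower announces a grid prescription $b_s\in\hat\B^i_s$.
\item Nature secretly draws the actions $U^{1:N}_s$ according to $a_s$ and $b_s$.
\end{enumerate}
\end{definition}

The last step is well defined because $D(s)\ge s$. Lemma~\ref{lem:sym} applies to this game for any bounded Borel function of the play. A side that uses a pure strategy can recompute its own earlier moves. By \eqref{eq:D}, pure strategies of the leader and the follower can therefore be written as
\begin{equation}\label{eq:ab}
a_t=\alpha_t(c_{d(t)},b_{1:d(t)}),\qquad b_s=\beta_s(c_s,a_{1:D(s)}).
\end{equation}

\section{Proofs of Lemma~\ref{lem:key} and Corollary~\ref{cor:foresight}}\label{app:key}

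\begin{lemma}\label{lem:smooth}
Let $\phi$ map the $\eta$-grid strategies of player 1 into $\G^2$. Suppose that each control law of $\phi(\hat g^1)$ depends on finitely many control laws of $\hat g^1$. If $J(\hat g^1,\phi(\hat g^1))\ge a$ for every grid strategy $\hat g^1$, then $R^l\ge a-2\eta$.
\end{lemma}
\begin{proof}
Given $g^1$, let $\tilde g^1$ be its random rounding. Let $\Phi(g^1)$ be the behavioral version of the random fully mixed strategy $G=[\phi(\tilde g^1)]$. By Lemmas~\ref{lem:kuhn} and~\ref{lem:round},
\[
J(g^1,\Phi(g^1))=\E\,J(g^1,G)\ge\E\,J(\tilde g^1,G)-\eta\ge\E\,J(\tilde g^1,\phi(\tilde g^1))-2\eta\ge a-2\eta.
\]
Each weight $r^G(\iota_t,u_t)$ is a positive function of finitely many rounded prescriptions. Its expectation is a finite sum of constants multiplied by products of the functions $\rho_b$. It is therefore positive and continuous in $g^1$. By \eqref{eq:kuhn}, $\Phi$ is continuous.
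\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Consider the announcement game in which player 2 is the follower and the leader pays $f$. Let $w$ be its value, and let $\alpha$ and $\beta$ be pure $\eta$-optimal strategies, written as in \eqref{eq:ab}.

Define a strategy of virtual player 1 by
\[
\chi^1_t\bigl(c_t,\gamma^{1:2}_{1:d(t)}\bigr)=a_t(c_t,\cdot),
\qquad\text{where }a_t=\alpha_t\bigl(c_{d(t)},[\gamma^2_1],\dots,[\gamma^2_{d(t)}]\bigr).
\]
Take any $\chi^2$ and let $(g^1,g^2)=\varrho(\chi^1,\chi^2)$. Suppose that the leader uses $\alpha$ and the follower announces $[g^2_s(c_s,\cdot)]$ at each $c_s$. The leader's prescription at each $c_t$ is then $g^1_t(c_t,\cdot)$, so the play has law $\Py^{g^1,[g^2]}$. Hence $J(g^1,[g^2])\le w+\eta$. By Lemma~\ref{lem:round},
\[
S^u(\gm{G}^d_e)\le w+2\eta.
\]

Next, for a grid strategy $\hat g^1$, define $\phi(\hat g^1)$ by
\[
\phi(\hat g^1)_s(c_s,\cdot)=\beta_s\bigl(c_s,\hat g^1_{1:D(s)}\bigr).
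\]
If the leader announces $\hat g^1$ regardless of the history and the follower uses $\beta$, the play has law $\Py^{\hat g^1,\phi(\hat g^1)}$. Thus $J(\hat g^1,\phi(\hat g^1))\ge w-\eta$, and Lemma~\ref{lem:smooth} gives $R^l\ge w-3\eta$.

It follows that $S^u(\gm{G}^d_e)\le R^l+5\eta$, and $\eta$ is arbitrary. The second inequality follows by exchanging the players and replacing $f$ with $1-f$.
\end{proof}

To prove Corollary~\ref{cor:foresight}, apply Lemma~\ref{lem:smooth} to the restriction of $\phi$ to grid strategies. Then let $\eta\to0$ and use $R^l=S^*$.

\section{Proof of Corollary~\ref{cor:compact}}\label{app:compact}

Normalize $f$ to take values in $[0,1]$. The fixed point argument of Lemma~\ref{lem:fixed} shows that the left side is at least the right side.

For the converse we use Milyutin's lemma \cite{pelczynski}. It states that for every nonempty compact metric space $B$ there are a continuous surjection $\kappa_B:\{0,1\}^{\mathbb{N}}\to B$ and a continuous map $b\mapsto m_b\in\Delta(\{0,1\}^{\mathbb{N}})$ such that $m_b(\kappa_B^{-1}(b))=1$ for all $b$. Choose such maps for $A$ as well.

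Consider the game with binary actions, no observations and cost $f(\kappa_A(u^1),\kappa_B(u^2))$, where $u^i$ is the action sequence of player $i$. The law of $u^i$ depends continuously on the strategy of player $i$. Conversely, a law with full support comes from a unique strategy, given by its conditional probabilities. This strategy depends continuously on the law.

Fix $\varepsilon\in(0,1)$. By Theorem~\ref{thm:value}, player 1 has a continuous response $\Psi'$ in this game that secures $S^*+\varepsilon$. For $\nu\in\Delta B$, let $g^2(\nu)$ be the strategy with law
\[
(1-\varepsilon)\int m_b\,d\nu(b)+\varepsilon m,
\]
where $m$ is the law of fair coin tosses. Let $\Psi(\nu)$ be the law of $\kappa_A(u^1)$ under $\Psi'(g^2(\nu))$. Then $\Psi$ is continuous. The law of $\kappa_B(u^2)$ under $g^2(\nu)$ is within $\varepsilon$ of $\nu$ in total variation, so $f(\Psi(\nu),\nu)\le S^*+2\varepsilon$ for all $\nu$. The left side is thus at most $S^*$. Symmetrically, the right side is at least $S^*$. \qed

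\section{Proof of Theorem~\ref{thm:informed}}\label{app:informed}

We first show that learning in the limit implies uniform learning in finite time.

\begin{lemma}\label{lem:decode}
Suppose that player 1 is eventually more informed. For every $s$ and every $\varepsilon>0$, there are a time $T$ and a map $\delta_s:\I^1_T\to\I^2_s\times\U^2_s$ such that
\[
\Py^g\bigl(\delta_s(I^1_T)\ne(I^2_s,U^2_s)\bigr)\le\varepsilon\qquad\text{for every profile }g.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{R}$ be the convex set of randomized estimates of $(I^2_s,U^2_s)$ that depend on finitely many coordinates of $I^1_\infty$. The error probability $e(r,g)$ is affine in $r\in\mathcal{R}$ and continuous in $g$.

Let $\mu$ belong to the compact convex set $\Delta(\G^1\times\G^2)$. The map $\delta$ is almost surely correct under $\int\Py^g\,d\mu(g)$. Approximating Borel sets by finite unions of cylinders under this measure gives $\inf_r\int e(r,g)\,d\mu(g)=0$.

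Fan's minimax theorem \cite{fan} applies to a function on a product of convex sets that is affine in each variable and continuous in a variable with compact range. It gives
\[
\inf_{r}\max_{\mu}\int e(r,g)\,d\mu(g)=\max_{\mu}\inf_{r}\int e(r,g)\,d\mu(g)=0.
\]
Choose $r$ with $e(r,g)\le\varepsilon/2$ for all $g$, and let $\delta_s$ return a most likely output of $r$. Whenever $\delta_s$ is wrong, $r$ gives the correct value probability at most $1/2$. So $\delta_s$ errs with probability at most $\varepsilon$.
\end{proof}

Fix $\eta\in(0,1/2]$. Apply the lemma with $\varepsilon=\eta2^{-s}$ to obtain estimates $\delta_s$ and times $T_s$. We may assume that $T_s>s$ and $T_1<T_2<\cdots$. Let $d(t)$ be the largest $s$ with $T_s\le t$, or $0$ if there is none. This is a disclosure schedule.

Take the announcement game with follower 2, in which the leader pays $f$, and make two changes. In step 2, nature makes $(Z_s,Y^2_s)$ public. In step 3, the follower publicly chooses the action $U^2_s$ itself. Lemma~\ref{lem:sym} still applies. Let $w$ be the value, and let
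\[
a_t=\alpha_t\bigl(I^2_{d(t)},U^2_{d(t)}\bigr),\qquad U^2_s=\beta_s\bigl(I^2_s,a_{1:D(s)}\bigr)
\]
be pure $\eta$-optimal strategies, where $\alpha_t$ is constant if $d(t)=0$. As in Appendix~\ref{app:key}, playing $\beta$ against fixed grid strategies defines a map $\phi$ to which Lemma~\ref{lem:smooth} applies. Hence $R^l\ge w-3\eta$.

Define $g^1\in\G^1$ as follows. At time $t$, player 1 substitutes his estimate $\delta_{d(t)}(I^1_{T_{d(t)}})$ into $\alpha_t$ and applies the resulting control law to $I^1_t$. Fix any $g^2$, and let $\Py'$ be the law of the play in the modified announcement game under $\alpha$ and $g^2$.

Let $E_t$ be the event that all estimates with $T_s\le t$ are correct, and put $E=\bigcap_tE_t$. The event $E_t$ is determined by $H_t$. Every history in $E_t$ has the same probability under $\Py^{g^1,g^2}$ and $\Py'$, so these two measures agree on Borel subsets of $E$. Moreover $\Py^{g^1,g^2}(E)\ge1-\eta$. Therefore
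\[
J(g^1,g^2)\le\int f\,d\Py'+\eta\le w+2\eta\le R^l+5\eta.
\]
This proves $S^u(\gm{G})\le R^l=S^*$. Theorem~\ref{thm:value} gives the reverse inequality. \qed

\section{Proof of Theorem~\ref{thm:mz}}\label{app:mz}

By Theorem~\ref{thm:value} we may take $d(t)=t-1$. We show that virtual player 1 can guarantee $v(p,q)$; the argument for virtual player 2 is symmetric. Fix $\varepsilon>0$.

Under any profile, the conditional law of $(K,L)$ given $C_t$ is a product $p_t\otimes q_t$. The virtual players can compute it from the disclosed prescriptions. The processes $p_t$ and $q_t$ are bounded martingales. Denote their limits by $p_\infty$ and $q_\infty$, and the action sequence by $U$. The expected cost is $\E f_{p_\infty,q_\infty}(U)$.

\emph{Non-revealing play.} In the game with cost $f_{p',q'}$ and no types, the value after a finite history depends only on the length of that history, by the tail property. It also lies between the smallest and largest values after one more stage. So it equals $v^0(p',q')$ after every history. By Proposition~\ref{prop:martin}(2), player 1 has a strategy $\sigma_{p',q'}$ that keeps the conditional expected cost at most $v^0(p',q')+\varepsilon$ after every history. By L\'evy's zero-one law, when this strategy is started at any history, it ensures
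\begin{equation}\label{eq:as}
f_{p',q'}(U)\le v^0(p',q')+\varepsilon
\end{equation}
almost surely against every opponent.

\emph{Splitting.} By \eqref{eq:mz}, $v$ is convex in $p$ and concave in $q$. By continuity and Carath\'eodory's theorem, for each $(p',q')$ there is a convex combination $p'=\sum_j\lambda_jp^j$, with at most $|\mathcal{K}|+1$ terms and positive weights, such that
\[
v(p',q')=\sum_j\lambda_j\max(v^0,v)(p^j,q').
\]
Convexity gives $v(p',q')\le\sum_j\lambda_jv(p^j,q')$. Hence
\begin{equation}\label{eq:split}
\sum_j\lambda_jv(p^j,q')=v(p',q'),\qquad v^0(p^j,q')\le v(p^j,q')\quad\text{for all }j.
\end{equation}

\emph{The strategy.} Play proceeds in phases. Suppose that a phase begins with beliefs $(p',q')$. Player 1 of type $k$ selects $j$ with probability $\lambda_jp^j(k)/p'(k)$. He spends $|\mathcal{K}|$ stages announcing $j$ in binary through his actions. Since he recalls his actions, this lottery can be implemented by prescriptions. The belief about $K$ is now $p^j$. He then follows $\sigma_{p^j,q'}$, independently of his type, until $\|q_t-q'\|_1>\varepsilon$. At that time the next phase begins.

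\emph{The cost.} Fix any strategy of virtual player 2. Since $q_t$ converges, there is almost surely a last phase. In the second part of a phase, the actions have the law generated by $\sigma_{p^j,q'}$ against the public strategy $c_t\mapsto\Py(U^2_t\in\cdot\mid c_t)$. There are only countably many histories at which such a part can begin. So \eqref{eq:as} holds almost surely with the parameters $(p^j,q')$ of the last phase.

In that phase, $p_\infty=p^j$ and $\|q_\infty-q'\|_1\le\varepsilon$. Let $\omega$ be a modulus of continuity of $v$. By \eqref{eq:split}, almost surely
\begin{equation}\label{eq:last}
f_{p_\infty,q_\infty}(U)\le v^0(p^j,q')+2\varepsilon\le v(p_\infty,q_\infty)+2\varepsilon+\omega(\varepsilon).
\end{equation}

Finally, sample $v(p_t,q_t)$ so that each announcement of $j$ counts as a single step. The sampled process is a supermartingale. At a non-revealing stage, this holds because $p_t$ is unchanged and $v$ is concave in $q$. At an announcement, $j$ is independent of $L$ given the earlier public history. The new belief about $L$ therefore has conditional mean $q'$ given $j$, and concavity and \eqref{eq:split} give the required inequality.

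Bounded convergence now yields $\E v(p_\infty,q_\infty)\le v(p,q)$. By \eqref{eq:last}, the expected cost is at most $v(p,q)+2\varepsilon+\omega(\varepsilon)$. \qed

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

Fix $\eta\in(0,1/2]$. Call the elements of $\bigcup_s\C_s$ \emph{nodes}. Write $|c|=s$ if $c\in\C_s$, and $c'\succeq c$ if $c'$ equals or extends $c$. Put $\eta_c=\eta2^{-|c|}/|\C_{|c|}|$, so that $\sum_c\eta_c=\eta$.

Until the last subsection we fix a player $i$. We write $\sigma$ for his strategy and $\tau$ for the profile of the others. Put
\[
J_c(\sigma,\tau)=\E^{\sigma,\tau}\bigl[f^i\,\one\{C_{|c|}=c\}\bigr].
\]
The restriction of $\Py^{\sigma,\tau}$ to $\{C_{|c|}=c\}$ depends only on the prescriptions at nodes comparable with $c$. Its total mass $\Py^{\sigma,\tau}(c)$ depends only on the prescriptions before time $|c|$.

\subsection{Punishment Levels}
Let $c$ be a node with $|c|=s$. All roundings associated with $c$ use the $\eta_c$-grids. An \emph{opening} is a list $\xi=(\hat\sigma_{1:s-1},\hat\tau_{1:D(s)})$ of grid control laws.

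Let $\gm{A}(c,\xi)$ be the announcement game with follower $i$ in which the announcements specified by $\xi$ are forced, and the follower pays $f^i\one\{C_s=c\}$. Forced moves can be treated as public moves of nature. By Lemma~\ref{lem:sym}, this game has a value $w(c,\xi)$. Fix pure $\eta_c$-optimal strategies $\alpha^{c,\xi}$ and $\beta^{c,\xi}$. Define
\[
W_c(\sigma,\tau)=\E\,w(c,\tilde\xi),
\]
where $\tilde\xi$ is the random rounding of $(\sigma_{1:s-1},\tau_{1:D(s)})$. Note that $W_c$ depends on $\sigma$ only through $\sigma_{1:s-1}$.

\subsection{Restarting at a Node}
The functions $J_c$ need not be continuous, so we work with continuous upper bounds. Given $\tau$, a \emph{certificate} for $\sigma$ on a set of nodes closed under extension is a function $L$ such that
\begin{equation}\label{eq:cert}
J_{c'}(\sigma,\tau)\le L(c'),\qquad \sum_zL(c',z)\le L(c')
\end{equation}
at every node $c'$ of that set. Here $(c',z)$ ranges over the children of $c'$. Certificates are nonnegative.

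\begin{claim}\label{cl:restart}
For every node $c$, fully mixed $\sigma$ and arbitrary $\tau$, there are a fully mixed strategy $\sigma^{[c]}$ and a certificate $M_c$ for $\sigma^{[c]}$ on $\{c':c'\succeq c\}$ with the following properties.
\begin{enumerate}
\item $\sigma^{[c]}$ agrees with $\sigma$ outside $\{c':c'\succeq c\}$.
\item $M_c(c)\le W_c(\sigma,\tau)+3\eta_c$.
\item $\sigma^{[c]}$ and each number $M_c(c')$ depend continuously on $(\sigma,\tau)$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $s=|c|$. Draw random roundings $\tilde\sigma$ and $\tilde\tau$, and let $\tilde\xi=(\tilde\sigma_{1:s-1},\tilde\tau_{1:D(s)})$. Let $G$ be the random strategy that uses the prescription
\[
\beta^{c,\tilde\xi}_{|c'|}\bigl(c',\tilde\tau_{1:D(|c'|)}\bigr)
\]
at each node $c'\succeq c$ and follows $\sigma$ elsewhere. Let $\sigma^{[c]}$ be its behavioral version. Property 1 follows from \eqref{eq:kuhn}.

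Let $c'\succeq c$ with $|c'|=t$. In $\gm{A}(c,\tilde\xi)$, consider the pure strategies of the leader that announce $\tilde\tau_{1:D(t)}$ for times $1,\dots,D(t)$, regardless of the history. Let $\ell(c')$ be the supremum, over these strategies, of the expectation of $f^i\one\{C_t=c'\}$ against $\beta^{c,\tilde\xi}$. Define
\[
M_c(c')=\frac{\E\,\ell(c')}{1-\eta_c}.
\]

One of these strategies announces all of $\tilde\tau$. On $\{C_t=c'\}$, it generates the same measure as the profile obtained from $(G,\tau)$ by rounding $\tau$ to $\tilde\tau$ and $\sigma_{1:s-1}$ to $\tilde\sigma_{1:s-1}$. Lemma~\ref{lem:round} therefore gives $(1-\eta_c)J_{c'}(G,\tau)\le\ell(c')$. Taking expectations and using Lemma~\ref{lem:kuhn} yields the first inequality in \eqref{eq:cert}.

For the second, choose for each child $(c',z)$ a strategy that is admissible in the definition of $\ell(c',z)$. All these strategies announce $\tilde\tau_{1:D(t+1)}$. Their later announcements are made after $C_{t+1}$ has become public. They can thus be combined into one strategy that follows the chosen strategy after each child. The combined strategy is admissible for $\ell(c')$. Hence $\sum_z\ell(c',z)\le\ell(c')$.

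Since $\beta^{c,\tilde\xi}$ is $\eta_c$-optimal, $\ell(c)\le w(c,\tilde\xi)+\eta_c$. Together with $\ell(c)\le1$ and $\eta_c\le1/2$, this gives
\[
M_c(c)\le\E\,\ell(c)+2\eta_c\le W_c(\sigma,\tau)+3\eta_c.
\]

Finally, $\ell(c')$ is a function of finitely many rounded prescriptions. Each weight $r^G$ is a positive function of finitely many rounded prescriptions, multiplied by finitely many coordinates of $\sigma$. The expectations of these quantities are continuous in $(\sigma,\tau)$, which proves property 3.
\end{proof}

\subsection{A Response That Is Good at Every Node}

\begin{claim}\label{cl:response}
There is a continuous map $\Phi^i:\G^{-i}\to\G^i$ such that, for every $\tau$ and every node $c$, the strategy $\sigma=\Phi^i(\tau)$ satisfies
\[
J_c(\sigma,\tau)\le W_c(\sigma,\tau)+5\eta_c+2\eta\,\Py^{\sigma,\tau}(c).
\]
\end{claim}
\begin{proof}
Fix $\tau$. We construct fully mixed strategies $\sigma^{(s)}$, each with a certificate $L_s$ on the nodes of length at least $s$. Let $\sigma^{(0)}$ be the uniform strategy and $L_0(c)=\Py^{\sigma^{(0)},\tau}(c)$. This is a certificate because $f^i\le1$.

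Suppose that $\sigma^{(s-1)}$ and $L_{s-1}$ are given. For each node $c$ with $|c|=s$, apply Claim~\ref{cl:restart} to $(\sigma^{(s-1)},\tau)$ to obtain $\sigma^{[c]}$ and $M_c$. Put
\[
P_c=\Py^{\sigma^{(s-1)},\tau}(c),\qquad
\theta_c=\eta P_c+\eta_c,\qquad
\lambda_c=\min\Bigl\{1,\Bigl(\frac{L_{s-1}(c)-M_c(c)}{\theta_c}-1\Bigr)^{+}\Bigr\}.
\]
Before time $s$, let $\sigma^{(s)}$ agree with $\sigma^{(s-1)}$. At the nodes $c'\succeq c$, let it agree with the behavioral version of the lottery that selects $\sigma^{[c]}$ with probability $\lambda_c$ and $\sigma^{(s-1)}$ otherwise. At these nodes, put
\[
L_s(c')=(1-\lambda_c)L_{s-1}(c')+\lambda_cM_c(c').
\]
By Lemma~\ref{lem:kuhn},
\begin{equation}\label{eq:mix}
\Py^{\sigma^{(s)},\tau}=(1-\lambda_c)\Py^{\sigma^{(s-1)},\tau}+\lambda_c\Py^{\sigma^{[c]},\tau}\qquad\text{on }\{C_s=c\}.
\end{equation}
So $L_s$ is a certificate for $\sigma^{(s)}$.

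Since $\theta_c\ge\eta_c>0$, induction shows that $\sigma^{(s)}$ and each $L_s(c')$ are continuous in $\tau$. The control law of time $t$ does not change after step $t$. We can therefore define a continuous map by $\Phi^i(\tau)_t=\sigma^{(t)}_t$. Write $\sigma=\Phi^i(\tau)$.

If $\lambda_c>0$, then $L_{s-1}(c)-M_c(c)>\theta_c$. If $\lambda_c<1$, then $L_{s-1}(c)-M_c(c)<2\theta_c$. It follows that, for $|c|=s$,
\begin{equation}\label{eq:two}
L_s(c)\le L_{s-1}(c)-\lambda_c\theta_c,\qquad L_s(c)\le M_c(c)+2\theta_c.
\end{equation}
Put $\Lambda_0=1$ and $\Lambda_s=\sum_{|c|=s}L_s(c)\ge0$. By \eqref{eq:cert} and \eqref{eq:two},
\[
\Lambda_s\le\Lambda_{s-1}-\eta\sum_{|c|=s}\lambda_cP_c.
\]
Hence $\sum_c\lambda_cP_c\le1/\eta$, where the sum is over all nodes.

By \eqref{eq:mix}, the total variation distance between $\Py^{\sigma^{(s)},\tau}$ and $\Py^{\sigma^{(s-1)},\tau}$ is at most $\sum_{|c|=s}\lambda_cP_c$. These measures therefore converge in total variation. Their limit agrees with $\Py^{\sigma,\tau}$ on cylinders, so it equals $\Py^{\sigma,\tau}$. In particular, $J_c(\sigma^{(n)},\tau)\to J_c(\sigma,\tau)$ for every $c$.

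Now fix $c$ with $|c|=s$. For $n\ge s$, repeated use of \eqref{eq:cert} and \eqref{eq:two} gives
\[
J_c(\sigma^{(n)},\tau)\le\sum_{c'\succeq c,\ |c'|=n}L_n(c')\le L_s(c)\le W_c(\sigma^{(s-1)},\tau)+5\eta_c+2\eta P_c.
\]
The strategies $\sigma$ and $\sigma^{(s-1)}$ agree before time $s$. So $W_c(\sigma^{(s-1)},\tau)=W_c(\sigma,\tau)$ and $P_c=\Py^{\sigma,\tau}(c)$. Letting $n\to\infty$ proves the claim.
\end{proof}

\subsection{The Equilibrium}
We now add the superscript $i$ to the objects defined for player $i$. By the Schauder--Tychonoff theorem, the continuous map $g\mapsto(\Phi^i(g^{-i}))_{i=1}^N$ has a fixed point $g^*$. For each player $i$ and each node $c$ with $|c|=s$, choose a rounding $\xi(i,c)$ of $(g^{*i}_{1:s-1},g^{*,-i}_{1:D(s)})$ such that
\[
w^i(c,\xi(i,c))\ge W^i_c(g^*).
\]
This is possible because the right side is an average over roundings.

Define the virtual strategies as follows. At time $t$, if all disclosed prescriptions agree with $g^*$, each virtual player follows $g^*$. Otherwise, let $s\le d(t)$ be the first time of disagreement, let $c=C_s$, and let $i$ be the least index of a player who disagreed at time $s$. Each virtual player $j\ne i$ computes the profile $a_t$ that the leader's strategy $\alpha^{c,\xi(i,c)}$ announces against player $i$. As inputs he uses $C_{d(t)}$ and the fixed $\eta_c$-roundings $[\Gamma^i_s],\dots,[\Gamma^i_{d(t)}]$. He then selects $a^j_t(C_t,\cdot)$. Virtual player $i$ continues to follow $g^*$. This profile induces $g^*$.

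Suppose that virtual player $i$ alone deviates, and let $g$ be the induced profile. Let $\mathcal{D}$ be the set of minimal nodes at which $g^i$ differs from $g^{*i}$. The events $\{C_{|c|}=c\}$, $c\in\mathcal{D}$, are disjoint. The profiles $g$ and $g^*$ agree at every node that neither equals nor extends a member of $\mathcal{D}$. Hence $\Py^g$ and $\Py^{g^*}$ agree outside the union of these events.

Fix $c\in\mathcal{D}$ with $|c|=s$. On $\{C_s=c\}$, the other players follow $g^*$ through time $D(s)$ and use $\alpha^{c,\xi(i,c)}$ afterwards. Round their prescriptions through time $D(s)$, and those of player $i$ before time $s$, as in $\xi(i,c)$. Round the later prescriptions of player $i$ by $[\cdot]$. On $\{C_s=c\}$, the resulting measure is generated by $\alpha^{c,\xi(i,c)}$ against a strategy of the follower. The $\eta_c$-optimality of this strategy, Lemma~\ref{lem:round} and Claim~\ref{cl:response} give
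\[
J^i_c(g)\ge w^i(c,\xi(i,c))-2\eta_c\ge W^i_c(g^*)-2\eta_c\ge J^i_c(g^*)-7\eta_c-2\eta\,\Py^{g^*}(c).
\]
Summing over $c\in\mathcal{D}$ yields $J^i(g)\ge J^i(g^*)-9\eta$. Taking $\eta\le\varepsilon/9$ completes the proof. \qed

\end{document}
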